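# A worse start can win: designed losses that prescribe the successful warm starts of gradient-descent-based algorithms in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mignacco, Urbani and Zdeborová saw in simulations of phase retrieval that some runs of gradient descent reach the signal while better initialized runs are trapped. We show how extreme this effect can be in high dimension when the loss may be designed. Take any two disjoint compact sets of initial overlaps in $(0,1)$. For every sufficiently large ratio $\alpha$ of samples to dimension, we construct a smooth loss for real Gaussian phase retrieval with the following property. With high probability, spherical gradient flow converges exactly to the signal from warm starts in the first set. From warm starts in the second set it falls to an arbitrarily small prescribed overlap and never returns. The loss depends on $\alpha$. It equals the quartic loss on an arbitrarily large box, and its derivative has the same sign as that of the quartic loss everywhere. Persistent stochastic gradient descent and Langevin dynamics, with parameters fixed before $\alpha$, separate the two sets in the same way for exponentially long times. With much more data, gradient flow on the same loss fails from both sets.

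## 1. Introduction

Non-convex estimation is often done in two steps: find a point correlated with the signal, then run a gradient method from it. The first step is judged by the overlap it produces. This presumes that a larger overlap is never worse.

Mignacco, Urbani and Zdeborová [1] questioned this presumption. They simulated phase retrieval with the quartic loss, from a warm start made of a multiple $m_0$ of the signal plus independent noise. Some runs with small $m_0$ reached the signal while some runs with larger $m_0$ were stuck. This evidence concerns individual runs in dimension $1000$. It leaves open whether an inversion can be the typical behavior in high dimension, and how large it can be.

There are reasons to expect monotonicity. On the sphere, the overlap under population gradient flow obeys a scalar autonomous equation, so its trajectories cannot cross. The same equation governs online stochastic gradient descent (SGD) at small step size [6]. The state evolution of Bayes-optimal approximate message passing is also monotone [7, 8].

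We prove that no such principle holds for gradient methods that reuse their data, even among losses with the double-well shape of the quartic. Our results are the following.

- **Any pattern of success and failure occurs** (Theorem 2). For disjoint compact sets $\mathcal S,\mathcal F\subset(0,1)$ and all large $\alpha$, some double-well loss makes gradient flow recover the signal exactly from $\mathcal S$ and lose it permanently from $\mathcal F$. For instance, overlap $0.01$ can lead to exact recovery while every overlap in $[0.02,0.99]$ ends below $0.001$.
- **Stochasticity does not remove the effect** (Theorem 2). Fix a batch fraction, a persistence time and a temperature, and then take $\alpha$ large. The same loss separates the two sets under persistent SGD and Langevin dynamics up to time $e^N$, where $N$ is the dimension.
- **More data can destroy recovery** (Theorem 4). With enough additional samples, gradient flow on our loss fails from $\mathcal S$ too. Moreover, no single loss in our class produces a complete inversion at arbitrarily large $\alpha$, so the dependence of the loss on $\alpha$ is necessary.

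The construction needs a very large constant $\alpha$. We make no claim about the unmodified quartic loss, or about the values $\alpha=2,3$ simulated in [1].

**Further related works —** Convergence guarantees for phase retrieval typically exhibit a neighborhood of the signal from which the algorithm succeeds [3, 4]. Kovačević et al. [5] obtain exact recovery by full-batch gradient descent with linearly many samples by truncating the quadratic activation. Our base loss is a variant of theirs. The empirical landscape is studied in [11, 12]. In particular, Liu, Wang and Wu [11] use the fact that a sample with a large label controls the loss along its own input direction. We apply this idea to whole classes of samples.

Dynamical mean-field theory is rigorous on finite time intervals under regularity assumptions [9, 10], but does not by itself decide how the outcome depends on $m_0$. Dandi et al. [13] showed that reusing samples can give progress that the population gradient does not. Harmful initializations have been built from the training data [14], whereas ours have independent noise. Related inversions include the Mpemba effect [15] and non-monotonicity in the sample size in linear regression [16]. We know of no earlier proof that exact recovery can be non-monotone in the warm start in the proportional regime.

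## 2. The model and the data

We use the model of [1], with the weights rescaled to unit norm. The signal is a unit vector $w^*\in\mathbb R^N$. There are $M=\alpha N$ independent inputs $\xi^\mu\sim\mathcal N(0,I_N)$, with labels $y_\mu=|\xi^\mu\cdot w^*|$. For a unit vector $w$, set

$$h_\mu=\xi^\mu\cdot w,\qquad \mathcal L(w)=\sum_{\mu=1}^M v(h_\mu,y_\mu),\qquad m=w\cdot w^*.$$

The test error is a decreasing function of $|m|$ [1]. The population risk $\mathbb E\,v(h_1,y_1)$ depends on $w$ only through the magnetization $m$, and we write it as $U_v(m)$. A prime on a loss denotes $\partial_h$. "With high probability" refers to $N\to\infty$ with everything else fixed.

The loss in [1] is the quartic $\frac14(h^2-y^2)^2$. We call a loss $v$ **admissible** if:

- it is smooth and even in $h$, with $v(y,y)=0$;
- $v''$ and $v'''$ are bounded;
- $v'(h,y)$ has the same sign as $h(h^2-y^2)$ everywhere.

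Thus $v(\cdot,y)$ has no local minima other than $\pm y$. Each sample pushes $w$ in the same direction as under the quartic loss, and only the strength of the push changes.

## 3. The analyzed algorithms

Let $P_w=I-ww^\top$ and let $B_t$ be a standard Brownian motion in $\mathbb R^N$. The continuous-time algorithms of [1] are instances of

$$\mathrm dw=-\frac1{bN}P_w\sum_{\mu=1}^M s_\mu(t)\,v'(h_\mu,y_\mu)\,\xi^\mu\,\mathrm dt+\sqrt{\frac{2T}N}\,P_w\,\mathrm dB_t-T\Big(1-\frac1N\Big)w\,\mathrm dt.\tag{1}$$

**Gradient flow —** Here $b=1$, $s_\mu\equiv1$ and $T=0$.

**Persistent stochastic gradient descent —** Here $T=0$ and $b\in(0,1]$. The $s_\mu(t)\in\{0,1\}$ are independent stationary Markov chains [2]. They switch on at rate $1/\tau$ and off at rate $(1-b)/(b\tau)$, so $\mathbb P(s_\mu=1)=b$.

**Langevin dynamics —** Here $b=1$, $s_\mu\equiv1$ and $T>0$.

**Warm initialization —** For $m_0\in(0,1)$ we take $w(0)=m_0w^*+cz$. The vector $z$ is an independent standard Gaussian, and $c>0$ is chosen so that $|w(0)|=1$. Let $e_0$ be the unit vector along $P_{w^*}z$. Uniformly in $m_0$, and in probability,

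$$w(0)=m_0w^*+\sqrt{1-m_0^2}\;e_0+o(1).\tag{2}$$

## 4. Characterization of the dynamics

We introduce a family of losses for which (1) is close to a gradient flow in four variables.

Given $K>0$, fix a smooth even function $\varphi$ with $\varphi(h)=h^2$ for $|h|\le K$ and $\varphi'>0$ on $(0,\infty)$. We take $\varphi$ and each of its derivatives bounded. The base loss is

$$v_0(h,y)=\tfrac14\big(\varphi(h)-\varphi(y)\big)^2.$$

It is admissible. Its population risk $U_0$ is smooth on $[-1,1]$ and equals $\frac12\sum_j\hat\varphi_j^2(1-m^j)$, where $\hat\varphi_j$ are the normalized Hermite coefficients. Since $h\varphi'(h)>0$ for $h\ne0$, we have $c_0:=\hat\varphi_2^2>0$. Hence

$$U_0'(m)\le-c_0m\qquad(0\le m\le1).\tag{3}$$

We add two kinds of terms to $v_0$. The first changes the population risk by nearly a prescribed function $\Psi$. The second gives a large weight to two small classes of samples with large labels.

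Within class $j$, the ratio of prediction to true value is close to a common number $r_j$. This number can differ from $m$, because $w$ can overfit the class along a direction $e_j$ orthogonal to the signal. With $w\approx mw^*+u_0e_0+u_1e_1+u_2e_2$, the **reduced equations** are

$$\begin{aligned}\dot m&=-g(m)+f_1(r_1)+f_2(r_2)-\nu m,&\qquad \dot u_0&=-\nu u_0,\\ \dot u_j&=k_jf_j(r_j)-\nu u_j,& r_j&=m+k_ju_j\quad(j=1,2).\end{aligned}\tag{4}$$

The multiplier $\nu=-mg(m)+r_1f_1(r_1)+r_2f_2(r_2)$ keeps $q=(m,u_0,u_1,u_2)$ on the unit sphere. The initial condition is $q(0)=(m_0,\sqrt{1-m_0^2},0,0)$. When comparing with (1), we write $\bar m(t)$ for the magnetization in (4).

We will measure time in units of $\kappa/\alpha$, for a constant $\kappa$. In this *rescaled time*, the contribution of the loss to the drift of $m$ in (1) is

$$D(w,t)=-\frac{\kappa}{bM}\sum_\mu s_\mu(t)\,v'(h_\mu,y_\mu)\;\xi^\mu\cdot(w^*-mw).$$

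**Proposition 1.** *Fix $b\in(0,1]$ and $k_1,k_2>0$. Fix Lipschitz functions $f_1,f_2\ge0$ with compact support in $(0,1)$, extended to odd functions. There is a constant $\Gamma$, depending only on these data, with the following property.*

*Let $K,\kappa,\tau,T,t_0,\eta>0$. Let $\Psi\ge0$ be smooth and even with compact support in $(-1,1)$, and put $g=\kappa(U_0+\Psi)'$. For every sufficiently large $\alpha$ there is an admissible loss $v$, equal to the quartic for $|h|,y\le K$, such that (a) and (b) hold with high probability for each of the three algorithms and each $m_0$, and (c) holds.*

*(a) $|m(t)-\bar m(t)|\le\eta$ for rescaled times $t\le t_0$. For persistent SGD, $k_j$ is replaced by $k_j/\sqrt b$ in (4).*

*(b) $|D(w,t)+g(m)(1-m^2)|\le(\Gamma+1)(1-m^2)$ for all unit vectors $w$. For persistent SGD this holds up to original time $e^N$.*

*(c) $(1-m^2)\,|\kappa U_v'(m)-g(m)+f_1(m)+f_2(m)|\le\eta$ for $0\le m<1$.*

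*For gradient flow and persistent SGD, the event does not depend on $m_0$.*

The proof is in Appendix A. It matters that $\Gamma$ is fixed before $g$. By (b), we can then use $g$ to create levels of $m$ that are crossed in one direction only. This turns the finite-time statement (a) into a statement about all times.

## 5. Results for the dynamics

**Prescribing the successful warm starts —** Our main result is the following.

**Theorem 2.** *Let $\mathcal S,\mathcal F\subset(0,1)$ be disjoint nonempty compact sets. Fix $\varepsilon,K,\tau,T>0$ and $b\in(0,1]$. For every sufficiently large $\alpha$ there is an admissible loss, independent of $N$ and equal to the quartic for $|h|,y\le K$, with the following properties.*

*(i) With high probability, gradient flow satisfies, for all $t\ge1$,*

$$m(t)\ge1-e^{-t}\quad\text{for every }m_0\in\mathcal S,\qquad\quad |m(t)|\le\varepsilon\quad\text{for every }m_0\in\mathcal F.$$

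*(ii) With high probability, persistent SGD with parameters $b,\tau$ satisfies the same bounds for $1\le t\le e^N$.*

*(iii) For each $m_0\in\mathcal S\cup\mathcal F$, with high probability, Langevin dynamics at temperature $T$ satisfies the following for $1\le t\le e^N$: $m(t)\ge1-\varepsilon$ if $m_0\in\mathcal S$, and $|m(t)|\le\varepsilon$ if $m_0\in\mathcal F$.*

**The mechanism —** The force $g$ first drags $m$ down from every starting point in $\mathcal S\cup\mathcal F$. The first class acts as a ratchet: $r_1$ stays in a short enlargement of the interval where it started, and so remembers whether $m_0\in\mathcal S$.

Near $m=0$, the force $g$ has a narrow dip. If $m_0\in\mathcal F$, the trajectory passes the dip and is captured. If $m_0\in\mathcal S$, the first class keeps pushing and holds the trajectory above the dip for a while. During this delay the second class is overfitted, so $r_2-m$ grows. The force $f_2$ increases exponentially in $r_2$. It eventually beats $g$ and carries $m$ up past all the starting points.

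The next lemma, proved in Appendix B, makes this precise.

**Lemma 3.** *Given $\mathcal S,\mathcal F,\varepsilon,b$, there exist*

- *$k_1,k_2,f_1,f_2$ as in Proposition 1,*
- *levels $0<m_1<m_2<m_3<m_4<1$ with $m_2<\varepsilon$ and $\mathcal S\cup\mathcal F\subset(m_2,m_3)$,*
- *a smooth function $g_0\ge1$ on $[m_1,m_4]$ with $(g_0-f_1-f_2)(m_3)\ge\frac12$,*

*such that the following holds. Let $g$ be any Lipschitz function with*

$$g\ge g_0\ \text{ on }[m_1,m_3],\qquad g\le g_0\ \text{ on }[m_2,m_4].\tag{5}$$

*Then $\bar m$ reaches $m_1$ in finite time if $m_0\in\mathcal F$, and reaches $m_4$ in finite time if $m_0\in\mathcal S$. The same is true with $k_j/\sqrt b$ in place of $k_j$.*

*Proof of Theorem 2.* Take the data of Lemma 3 and the corresponding $\Gamma$. Choose $m_1<m_-<m_-'<m_2$ and $m_3<m_+<m_4$. Choose $\kappa$ with $\kappa c_0m_+\ge\Gamma+2$.

*Choice of $\Psi$.* Let $\tilde g\ge0$ be smooth on $[0,m_4]$ and zero near $0$, with

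- $\tilde g\ge g_0$ on $[m_1,m_2]$,
- $\tilde g\ge\Gamma+2$ on $[m_-,m_-']$,
- $\tilde g=g_0$ on $[m_2,m_4]$.

Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,m_3]$ and to $0$ near $m_+$. Define an even function $\Psi$ by $\Psi(0)=0$ and

$$\Psi'=\vartheta\,(\tilde g/\kappa-U_0')\quad\text{on }[0,m_+].$$

This derivative is nonnegative by (3). Continue $\Psi$ smoothly on $[m_+,1]$ as a nonincreasing function that vanishes near $1$. Then $\Psi\ge0$.

The odd function $g=\kappa(U_0+\Psi)'$ equals $\vartheta\tilde g+(1-\vartheta)\kappa U_0'$ on $[0,m_+]$, and is at most $\kappa U_0'$ on $[m_+,1]$. It therefore satisfies (5), and

$$g\ge\Gamma+2\ \text{ on }[m_-,m_-'],\qquad g\le-\Gamma-2\ \text{ on }[m_+,1].\tag{6}$$

*The initial phase.* By Lemma 3, each reduced trajectory from $\mathcal F$ enters $(0,\frac{m_1+m_-}2)$. Each reduced trajectory from $\mathcal S$ exceeds $\frac{m_++m_4}2$. These conditions are open in $m_0$, so by compactness they are met before a common time $t_0$.

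Apply Proposition 1 with $\eta<\frac14\min(m_--m_1,\,m_4-m_+,\,1-m_4)$. By (a), before rescaled time $t_0$ the true magnetization enters $(-m_-,m_-)$ if $m_0\in\mathcal F$. It exceeds $m_++\eta$ if $m_0\in\mathcal S$.

*Later times.* By (b) and (6),

$$\operatorname{sign}(m)\,D\le-(1-m^2)\ \text{ if }|m|\in[m_-,m_-'],\qquad D\ge1-m^2\ \text{ if }m\ge m_+.\tag{7}$$

At zero temperature $\dot m=D$. So the interval $[-m_-,m_-]$ is never left, and above $m_+$ we have $\dot m\ge1-m$. Taking $\alpha\ge\kappa(t_0+1)$ and returning to original time proves (i) and (ii).

*Langevin dynamics.* The rescaled temperature $T'=\kappa T/\alpha$ tends to $0$ as $\alpha$ grows. We have

$$\mathrm dm=\big(D-T'(1-1/N)m\big)\,\mathrm dt+\mathrm dQ,\qquad \mathrm d\langle Q\rangle\le(2T'/N)\,\mathrm dt,$$

where $Q$ is a continuous martingale. Put $\varepsilon'=\min(\varepsilon,1-m_4)$. For large $\alpha$, the total drift has the signs in (7) and size at least $\varepsilon'/4$ on $\pm[m_-,m_-']$ and on $[m_+,1-\varepsilon'/2]$.

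Fix $\eta'>0$. On a unit time interval, $Q$ moves more than $\eta'$ from its initial value with probability at most $2e^{-\eta'^2N/(4T')}$. This is at most $2e^{-2N}$ for large $\alpha$. Hence, with high probability,

$$|Q_t-Q_{t'}|\le\eta'(|t-t'|+3)$$

up to original time $e^N$.

Take $\eta'<\frac18\min(\varepsilon',\eta,m_-'-m_-)$. While $m$ stays in one of the three intervals for a time $\Delta$, it moves at least $\varepsilon'\Delta/8-3\eta'$ in the direction of the drift. Thus $|m|$ stays below $m_-'$ if $m_0\in\mathcal F$. If $m_0\in\mathcal S$, then $m$ reaches $1-\varepsilon'/2$ by rescaled time $t_0+16/\varepsilon'$, and afterwards stays above $1-\varepsilon'$. This proves (iii) for large $\alpha$. ∎

**The role of the sample complexity —** Recovery from $\mathcal S$ relies on overfitting the two classes. It disappears when they contain too many samples.

**Theorem 4.**

*(i) Fix a loss constructed in Theorem 2. For every sufficiently large sample ratio $\alpha'$, with high probability, gradient flow satisfies $\sup_t m(t)\le m_3<1$ for all $m_0\in\mathcal S\cup\mathcal F$.*

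*(ii) Fix any admissible loss and $0<m'<m''<1$. For every sufficiently large $\alpha$, with high probability, gradient flow does not have both a trajectory that crosses $[m',m'']$ upwards and a trajectory that crosses it downwards.*

*Proof.* Suppose $U_v'(m)\ne0$ at some level $m\in(0,1)$. By Lemma 5 below, for a large sample ratio, $\dot m$ has the sign of $-U_v'(m)$ at every point of that level. The level is then crossed in one direction only.

For (i), Proposition 1(c), Lemma 3 and our choice of $\eta$ give $\kappa U_v'(m_3)\ge\frac14$.

For (ii), $U_v$ is real-analytic on $(-1,1)$, being the integral of a function of at most quadratic growth against the bivariate Gaussian density. It is continuous on $[-1,1]$, with $U_v(0)>0=U_v(1)$. Hence $U_v'$ is nonzero somewhere in $(m',m'')$. ∎

By (i), the set of sample ratios at which a given loss succeeds from a given warm start need not be a half-line. By (ii), the loss in Theorem 2 must depend on $\alpha$ whenever a point of $\mathcal S$ lies between $\varepsilon$ and a point of $\mathcal F$.

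## 6. Conclusion

At large sample ratio, the inversion observed in [1] can be made typical, permanent and as large as possible by changing only the strength with which each sample pulls. Successful and unsuccessful warm starts can alternate any finite number of times. A theorem asserting a threshold in $m_0$ or in $\alpha$ must therefore use more about the loss than its double-well shape.

It remains open whether the limiting magnetization is monotone in $m_0$ for the quartic loss itself, and whether a complete inversion is possible at small $\alpha$.

## Appendix A. Derivation of the reduced equations

We use Bernstein's inequality for sub-exponential variables and the following standard bound [18]. For $n\le n'$, the singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt{n'}$, with probability at least $1-2e^{-x^2/2}$.

### A.1. Concentration of the gradient

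The following is a uniform convergence bound in the spirit of [17], with an error that vanishes at $\pm w^*$.

**Lemma 5.** *Let $v$ be admissible, and let the $s_\mu$ be independent Bernoulli$(b)$ variables, independent of the data. Set*

$$J(w)=\frac1{bM}\sum_\mu s_\mu v'(h_\mu,y_\mu)\,\xi^\mu.$$

*For every $\eta>0$ and all large $\alpha$, with probability at least $1-e^{-2N}$,*

$$|J(w)-\mathbb EJ(w)|\le\eta\sqrt{1-m^2}\quad\text{for all unit vectors }w.$$

*Moreover, $P_w\mathbb EJ(w)=U_v'(m)(w^*-mw)$.*

*Proof.* The last identity is the chain rule. Since $J$ is odd, we may assume $m\ge0$. Write $w=w^*+\lambda\omega$ with $|\omega|=1$, so that $\lambda^2=2(1-m)\le2(1-m^2)$.

Put $h^*=\xi\cdot w^*$ and $y=|h^*|$. Since $v'(h^*,y)=0$,

$$\phi_{\lambda,\omega}(\xi):=\frac{v'(h^*+\lambda\,\xi\cdot\omega,\,y)}\lambda=(\xi\cdot\omega)\int_0^1v''(h^*+x\lambda\,\xi\cdot\omega,\,y)\,\mathrm dx.$$

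With $C$ depending on $v$ and $b$, we obtain

$$|\phi_{\lambda,\omega}|\le C|\xi\cdot\omega|,\qquad|\phi_{\lambda,\omega}-\phi_{\lambda,\omega'}|\le C|\xi\cdot(\omega-\omega')|,$$

$$|\phi_{\lambda,\omega}-\phi_{\lambda',\omega}|\le C\min\big(|\lambda-\lambda'|(\xi\cdot\omega)^2,\ |\xi\cdot\omega|\big).$$

It suffices to show that the empirical mean of $(s/b)\,\phi_{\lambda,\omega}(\xi)\,\xi\cdot e$ is within $C\eta$ of its expectation, uniformly over $\lambda\in[0,2]$ and unit vectors $\omega,e$. We may assume $\eta<1$.

The data matrix has norm at most $3\sqrt M$, except with probability $2e^{-M/2}$. Replacing $\omega$ and $e$ by points of an $\eta$-net, of size at most $(3/\eta)^N$, therefore costs at most $C\eta$. For a fixed pair of net points, replacing $\lambda$ by a point of an $\eta$-grid costs at most the empirical mean of

$$C\min\big(\eta(\xi\cdot\omega)^2,|\xi\cdot\omega|\big)\,|\xi\cdot e|.$$

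This variable has expectation at most $C\eta$.

All these variables have sub-exponential norm at most $C$. Each empirical mean is thus within $\eta$ of its expectation, except with probability $2e^{-\eta^2M/C}$. A union bound over the net and the grid completes the proof for large $\alpha$. ∎

The bound also holds, with high probability, for every batch visited by persistent SGD up to time $e^N$. Indeed, the total switching rate is at most $M/(b\tau)$. By stationarity, the expected number of visits to batches violating the bound is at most $(1+e^NM/(b\tau))\,e^{-2N}$, which tends to $0$.

### A.2. Prescribing the population force

A sample with an unusually large prediction $|h|\approx a$ typically has label $y\approx|m|a$. A loss can use this to read off $m$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $a>K$ and a standard Gaussian $\zeta$, define

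$$\psi(h,y)=\frac{\chi(|h|-a)\,\Psi(y/a)}{\mathbb E\,\chi(|\zeta|-a)}.$$

This function is nondecreasing in $|h|$ and vanishes unless $|h|>a>y$. Hence $v_0+\psi$ is admissible.

**Lemma 6.** *As $a\to\infty$, $U_\psi'\to\Psi'$ uniformly on $(-1,1)$.*

*Proof.* Let $H$ have density proportional to $\chi(h-a)e^{-h^2/2}$, independently of $\zeta$. Put $X=(mH+\sqrt{1-m^2}\,\zeta)/a$. Conditioning on $h$, and using that $\Psi$ is even, gives $U_\psi(m)=\mathbb E\Psi(X)$. Differentiating and integrating by parts in $\zeta$ gives

$$U_\psi'(m)=\mathbb E\big[\Psi'(X)\,H/a\big]-m\,a^{-2}\,\mathbb E\Psi''(X).$$

We have $\mathbb E(H-a)^2\le1+\mathbb E[(\zeta-a)^2\mid\zeta>a+1]$, which is bounded in $a$. So $H/a\to1$ and $X\to m$ in $L^2$, uniformly in $m$. ∎

### A.3. Proof of Proposition 1

*The loss.* Mollify $f_j$ to a smooth odd function $\tilde f_j$ that is uniformly close to it. It has the same sign and support properties, and no larger Lipschitz constant.

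Let $Y>K$ be large and put $\delta_j=(k_jY)^{-2}$. For large $\alpha$ we can choose smooth functions $\rho_1,\rho_2$ with values in $[0,1]$ and disjoint supports in $[Y,Y+3]$, such that

$$\alpha\,\mathbb P(\rho_j(y)=1)=\delta_j,\qquad\alpha\,\mathbb P(0<\rho_j(y)<1)\le\delta_j/Y.$$

Define

$$v(h,y)=v_0(h,y)+\psi(h,y)+\frac\alpha\kappa\sum_{j=1}^2k_j^2\,\rho_j(y)\,y^2\int_{|h|/y}^\infty\tilde f_j(r)\,\mathrm dr.\tag{8}$$

The last term is nonincreasing in $|h|$, constant near $h=0$, and zero for $|h|\ge y$. Thus $v$ is admissible, and it equals the quartic for $|h|,y\le K$.

We choose the parameters in the order $\tilde f_j$, $a$, $Y$, $\alpha$, and then let $N\to\infty$. Below, constants in $O(\cdot)$ depend only on $b$, the $k_j$ and the Lipschitz constants of the $f_j$. Random estimates hold with high probability. For gradient flow and Langevin dynamics, read $b=1$.

Replacing $\xi^\mu$ by $-\xi^\mu$ does not change (1). When treating the last term of (8) we may therefore assume $\xi^\mu\cdot w^*=y_\mu$. Given the labels, the vectors $\xi^\mu-y_\mu w^*$ are independent standard Gaussians orthogonal to $w^*$.

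In rescaled time, the last term of (8) contributes the force $P_wZ$, where

$$Z(w,t)=\frac1N\sum_{j,\mu}s_\mu(t)\,\hat k_j^2\,\rho_j(y_\mu)\,y_\mu\,\tilde f_j(h_\mu/y_\mu)\,\xi^\mu,\qquad\hat k_j=k_j/\sqrt b.$$

*Part (b).* There are $O(N/Y^2)$ samples with $\rho_1(y_\mu)+\rho_2(y_\mu)>0$. Let $A$ be the matrix with rows $\xi^\mu/\sqrt N$ over these samples. Write $A=\bar y\,w^{*\top}+G$, where $\bar y_\mu=y_\mu/\sqrt N$. Then $Gw^*=0$, and

$$|\bar y|=O(1),\qquad\|GG^\top-I\|=O(1/Y),\qquad|Ge_0|=O(1/Y).\tag{9}$$

The last estimate uses the independence of $e_0$ from the data. In particular, $\|A\|=O(1)$.

We have $Z=A^\top F_t(Aw)$, where $F_t$ acts coordinatewise and is $O(1)$-Lipschitz. So $Z$ is $O(1)$-Lipschitz in $w$, whatever the batch. It vanishes at $\pm w^*$, since $\tilde f_j(\pm1)=0$. Also,

$$\min_\pm|w\pm w^*|^2\le2(1-m^2),\qquad|w^*-mw|^2=1-m^2.$$

Therefore $|Z\cdot(w^*-mw)|\le\Gamma(1-m^2)$, with $\Gamma=O(1)$.

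By Lemmas 5 and 6, the force from $v_0+\psi$ differs from $-g(m)(w^*-mw)$ by at most $\eta_1\sqrt{1-m^2}$. Here $\eta_1\le1$ can be made arbitrarily small by taking $a$, and then $\alpha$, large. This proves (b).

*Part (a).* Let $\mathcal C_j=\{\mu:\rho_j(y_\mu)=1,\ s_\mu(0)=1\}$, so that $|\mathcal C_j|/N\to(\hat k_jY)^{-2}$. Let $Z_0(w)$ be the part of $Z(w,0)$ that comes from $\mathcal C_1\cup\mathcal C_2$.

A sample switches before rescaled time $t_0$ with probability at most $\kappa t_0/(\alpha b\tau)$. This is below $1/Y$ for large $\alpha$. So for $t\le t_0$, only $O(N/Y^3)$ samples contribute to $Z-Z_0$. Each coordinate of $F_t$ is $O(Y/\sqrt N)$. Hence, uniformly in $w$ and $t\le t_0$,

$$|Z(w,t)-Z_0(w)|=O(Y^{-1/2}).\tag{10}$$

Let $\mathbf 1_j$ be the positive unit vector that is constant on $\mathcal C_j$ and zero elsewhere. The restriction of $\bar y$ to $\mathcal C_j$ is

$$\bar y^{(j)}=\mathbf 1_j/\hat k_j+O(1/Y).$$

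By (9), we can complete $w^*,e_0$ to an orthonormal family with vectors $e_j=G^\top\mathbf 1_j+O(1/Y)$, for $j=1,2$. For a unit vector $q=(m,u_0,u_1,u_2)$, put

$$\Phi q=mw^*+u_0e_0+u_1e_1+u_2e_2,\qquad r_j=m+\hat k_ju_j.$$

Again by (9),

$$(A\Phi q)|_{\mathcal C_j}=m\bar y^{(j)}+u_j\mathbf 1_j+O(1/Y)=r_j\bar y^{(j)}+O(1/Y),$$

$$A^\top\bar y^{(j)}=\hat k_j^{-2}(w^*+\hat k_je_j)+O(1/Y).$$

On $\mathcal C_j$, the map $F_0$ sends $r_j\bar y^{(j)}$ exactly to $\hat k_j^2\tilde f_j(r_j)\bar y^{(j)}$. Therefore, uniformly in $q$,

$$Z_0(\Phi q)=\sum_{j=1}^2\tilde f_j(r_j)\,(w^*+\hat k_je_j)+O(1/Y).\tag{11}$$

Consider the field $\mathcal X(w)=P_w[-g(m)w^*+Z_0(w)]$ on the sphere. Its Lipschitz constant is bounded independently of the mollification and of $a,Y,\alpha,N$. By (11), $\Phi q(t)$ solves $\dot w=\mathcal X(w)$ up to an arbitrarily small error. By (10) and the bound on the force from $v_0+\psi$, so does the solution of (1) at zero temperature. Gronwall's inequality and (2) give (a), on an event that does not depend on $m_0$.

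Langevin dynamics adds a drift of norm at most $T'=\kappa T/\alpha$, and the martingale $R_t=\sqrt{2T'/N}\int_0^tP_w\,\mathrm dB$. By Itô's formula, $|R_t|^2-2T'(1-1/N)t$ is a martingale with variance at most $8T'^2t^2/N$. Doob's inequality gives

$$\sup_{t\le t_0}|R_t|^2\le2T't_0+o(1)$$

in probability. Both additional terms are small for large $\alpha$, and the same comparison applies.

*Part (c).* The expectation of $D$ is $-\kappa U_v'(m)(1-m^2)$. With $h=my+\sqrt{1-m^2}\,\zeta$, class $j$ contributes

$$\alpha k_j^2\,\mathbb E\big[\rho_j(y)\,y\,\tilde f_j(h/y)\,(y-mh)\big]=\tilde f_j(m)(1-m^2)+O(1/Y).$$

Here we used $\alpha k_j^2\,\mathbb E[\rho_j(y)y^2]=1+O(1/Y)$. Together with Lemma 6, this proves (c). ∎

## Appendix B. Analysis of the reduced equations

We prove Lemma 3. In this appendix, $m$ denotes the solution of (4).

### B.1. Choice of the forces

Let $4d$ be the smaller of $\operatorname{dist}(\mathcal S,\mathcal F)$ and $\operatorname{dist}(\mathcal S\cup\mathcal F,\{0,1\})$. The closed $d$-neighborhood of $\mathcal S\cup\mathcal F$ is a finite union of disjoint intervals $I=[c-d,c'+d]\subset(0,1)$, which we call cells. Each cell meets only one of $\mathcal S$ and $\mathcal F$, and does so inside $[c,c']$.

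Choose $m_1\in(0,\varepsilon)$ below all cells, and $m_3<m_4<1$ above all cells. Put

$$\gamma=1-m_4,\qquad\epsilon_0=\gamma/12,\qquad\beta=3/\gamma,\qquad k_1=2/\gamma,\qquad k_2=\sqrt b\,\gamma/4.$$

The proof uses only $k_1\ge2/\gamma$ and $0<k_2\le\gamma/4$. It therefore applies to the pair $k_j/\sqrt b$ as well.

Let $L$ be large in terms of all these constants. Define

$$p(m)=e^{L(m-m_1)},\qquad g_0=1+L^2(p-1),\qquad\Lambda=3L^2e^L/d.$$

On $[m_1,m_4]$ we have

$$1\le p\le g_0\le L^2p\le L^2e^L,\qquad p\le1+g_0/L^2,\qquad g_0\ge1+L^2(m-m_1).\tag{12}$$

Define $m_2$ by $g_0(m_2)=2$. Then $m_2-m_1\le L^{-2}$, so $m_2$ lies below $\varepsilon$ and below all cells.

Take a Lipschitz function $f_1\ge0$ with compact support in $(0,m_3)$ such that, on each cell,

$$f_1(r)=\Lambda(c-r)_++\begin{cases}\beta&\text{if the cell meets }\mathcal S,\\0&\text{if the cell meets }\mathcal F.\end{cases}$$

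Take a Lipschitz function $f_2\ge0$ with compact support in $(0,1)$ such that $f_2=\epsilon_0p$ on $[m_1,1-\gamma/2]$. Then $(g_0-f_1-f_2)(m_3)\ge1-\epsilon_0\ge\frac12$.

### B.2. General estimates

We abbreviate $g=g(m)$ and $f_j=f_j(r_j)$, and work up to the time at which $m$ leaves $[m_1,m_4]$. Equations (4) preserve $u_0>0$ and $u_1,u_2\ge0$. Thus $r_1\ge m$ and $m\le r_2\le1-\gamma/2$. In particular, $f_2=\epsilon_0p(r_2)\ge\epsilon_0$.

Substituting for $\nu$ gives

$$\begin{aligned}\dot m&=-g\,(1-m^2)+f_1\,(1-mr_1)+f_2\,(1-mr_2),\\ \dot r_1&=-g\,(1-mr_1)+f_1\,(1+k_1^2-r_1^2)+f_2\,(1-r_1r_2).\end{aligned}\tag{13}$$

Let $\sigma=\sqrt{1-m^2}\ge\gamma$. If $u_1>\sigma/2$, then $r_1>1$ and $f_1=0$. In that case

$$\frac{\mathrm d}{\mathrm dt}\frac{u_1}\sigma=-\frac{k_2f_2u_1u_2}{\sigma^3}\le0.$$

Hence $u_1\le\sigma/2$ throughout. Since $u_0^2+u_1^2+u_2^2=\sigma^2$, it follows that

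$$\max(u_0,u_2)\ge\gamma/2.\tag{14}$$

The ratio $V=u_2/u_0$ measures the overfitting of the second class. It starts at $0$ and satisfies $\dot V=k_2f_2/u_0$. Using (14), we obtain

$$\dot V\ge k_2\epsilon_0,\qquad\dot V\le f_2\ \text{ if }V\le1,\qquad\frac{k_2\gamma}2\min(V,1)\le r_2-m\le V.\tag{15}$$

Let $I=[c-d,c'+d]$ be the cell of $m_0$. While $r_1\in I$, we have $m\le r_1<m_3$, so $g\ge g_0\ge1$. Then (13) gives

$$\dot m\le-\gamma g+f_1+f_2,\qquad-g+k_1^2f_1\le\dot r_1\le-\gamma g+(1+k_1^2)f_1+f_2.\tag{16}$$

If $r_1=c-d/2$ and $m\ge m_2$, then $g=g_0\le L^2e^L<\Lambda d/2$, so $\dot r_1>0$. This is the ratchet:

$$r_1>c-d/2\quad\text{until the first time that }m=m_2.\tag{17}$$

### B.3. Trajectories starting in $\mathcal F$

Stop at the first time $t_1$ at which $m=m_1$, or $V=1/L$, or $r_1$ reaches an endpoint of $I$. We show that $t_1$ is finite and that the last two cases do not occur.

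Before $t_1$, (12) and (15) give

$$f_2\le3\epsilon_0\,p(m)\le\frac\gamma4\min\big(g,\ 1+g/L^2\big).\tag{18}$$

When $r_1\ge c$ we have $f_1=0$, so $\dot r_1<0$ by (16). Thus $r_1$ cannot reach the right endpoint of $I$.

Define

$$W=m-m_1+2k_1^{-2}(c-r_1)_+\ge0.$$

Use (16), (18) and $2k_1^{-2}\le\gamma/2$. For almost every $t\le t_1$,

$$\dot W\le-\frac\gamma4g-f_1\le-\frac\gamma4\,(1+L^2W).$$

The last step uses (12) and $f_1=\Lambda(c-r_1)_+$. Since $W(0)\le1$, we conclude that

$$t_1\le\frac{4\log(1+L^2)}{\gamma L^2},\qquad\int_0^{t_1}g\,\mathrm dt\le\frac4\gamma.$$

By (15) and (18), for large $L$,

$$V(t_1)\le\frac{\log(1+L^2)+1}{L^2}<\frac1L.$$

It remains to exclude the left endpoint of $I$. This follows from (17) until $m$ first equals $m_2$. At that time $W\le L^{-2}+d/k_1^2$. Since $W$ decreases, at later times

$$c-r_1\le\frac{k_1^2}{2L^2}+\frac d2<d.$$

Therefore $m(t_1)=m_1$.

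### B.4. Trajectories starting in $\mathcal S$

We work until $m$ first reaches $m_2$ or $m_4$.

*The level $m_2$ is not reached.* At $m=m_2$ we have $g=2$. Since $f_j>0$ only when $r_j<1$, (13) gives $\dot m\ge-2+\gamma(f_1+f_2)$ there. As $\gamma\beta=3$, it suffices to show that $f_1+f_2\ge\beta$ at all times.

Choose $C_0$, independent of $L$, with $\epsilon_0e^{k_2\gamma C_0/2}\ge\beta$. Take $L\ge C_0$. Once the increasing quantity $V$ has reached $C_0/L$, (15) gives $f_2\ge\beta$.

By (15), the period before this lasts at most $C_0/(Lk_2\epsilon_0)$. During it,

$$f_2\le\epsilon_0e^{C_0}(1+g_0/L^2).$$

For large $L$, (16) then shows that whenever $r_1\in[c,c'+d]$,

$$\dot r_1\le(1+k_1^2)\beta+\epsilon_0e^{C_0}.$$

This bound does not depend on $L$, while the period has length $O(1/L)$. Since $r_1(0)\le c'$, the right endpoint of $I$ is not reached during the period. The left endpoint is excluded by (17). Hence $r_1\in I$ and $f_1\ge\beta$ throughout the period.

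*The level $m_4$ is reached.* Suppose that $m$ stays in $(m_2,m_4)$ forever. System (4) is the spherical gradient flow of

$$\int_0^mg-\int_0^{r_1}f_1-\int_0^{r_2}f_2.$$

So the trajectory has a limit point that is an equilibrium. This point satisfies (14) and has $m\in[m_2,m_4]$.

At this point $\nu u_2=k_2f_2>0$. Hence $\nu>0$, and so $u_0=0$. By (14), $u_2\ge\gamma/2$. Therefore $\nu\le2k_2f_2/\gamma\le f_2/2$. The equation $\dot m=0$ now gives, for large $L$,

$$g=f_1+f_2-\nu m\ \ge\ \frac{f_2}2\ \ge\ \frac{\epsilon_0}2\,e^{Lk_2\gamma/2}\,p(m)\ >\ L^2p(m)\ \ge\ g_0(m).$$

This contradicts (5), and Lemma 3 follows. ∎

## References

[1] F. Mignacco, P. Urbani and L. Zdeborová. Stochasticity helps to navigate rough landscapes: comparing gradient-descent-based algorithms in the phase retrieval problem. arXiv:2103.04902, 2021.

[2] F. Mignacco, F. Krzakala, P. Urbani and L. Zdeborová. Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification. *NeurIPS*, 2020.

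[3] E. Candès, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. arXiv:1407.1065, 2014.

[4] Y. Chen and E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. arXiv:1505.05114, 2015.

[5] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431, 2026.

[6] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[8] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

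[9] M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

[10] Z. Fan and L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

[11] K. Liu, Z. Wang and L. Wu. The local landscape of phase retrieval under limited samples. arXiv:2311.15221, 2023.

[12] A. Maillard, T. Bonnaire and G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.

[13] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents. arXiv:2402.03220, 2024.

[14] S. Liu, D. Papailiopoulos and D. Achlioptas. Bad global minima exist and SGD can reach them. *NeurIPS*, 2020.

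[15] Z. Lu and O. Raz. Nonequilibrium thermodynamics of the Markovian Mpemba effect and its inverse. *PNAS*, 2017.

[16] P. Nakkiran. More data can hurt for linear regression: sample-wise double descent. arXiv:1912.07242, 2019.

[17] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
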